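# The Limits of Scheduling Fair Competitions with Few Rankings or Few Contestants

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair-NET problem, we must place a multiset of rankings on the vertices of a graph so that all neighborhoods have the same sum. Gupta and Zehavi asked whether it is fixed-parameter tractable (FPT) parameterized by treewidth, maximum degree and the number $\alpha$ of distinct rankings. We show that, parameterized by $\alpha$, it is W[SAT]-hard on graphs of constant treewidth and degree. It is W[1]-hard already on disjoint unions of cycles, and also on star forests.

Assuming FPT ≠ W[1], we determine exactly which bounds on treewidth and degree, and which finite sets of forbidden subgraphs, make the problem FPT in $\alpha$. Finally, we reduce 3-SAT with $m$ clauses to $2^{O(\sqrt m)}$ instances on regular graphs with only $O(m/\log m)$ vertices. Thus, an algorithm with running time $2^{o(n\log n)}$ for $n$ contestants would solve 3-SAT in time $2^{o(m)}$.

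## 1 Introduction

Suppose that the pattern of games in a league is fixed before the contestants are known. The organizer has a graph $G$, whose vertices are positions and whose edges are games, and later receives a multiset $S$ of rankings. She wants to seat the contestants so that everyone faces opponents of the same total ranking. Deciding whether she can is the *Fair Non-Eliminating Tournament* (Fair-NET) problem.

Contestants are often graded into a few levels, so the number $\alpha$ of distinct rankings is a natural parameter. Gupta and Zehavi [9] combined it with the maximum degree $\Delta$, the treewidth tw, the feedback vertex set number fvs and the vertex cover number vc. They proved that Fair-NET is FPT parameterized by (i) $\mathrm{fvs}+\Delta+\alpha$, (ii) $\mathrm{vc}+\alpha$, and (iii) fvs on regular graphs. They left the parameter $\mathrm{tw}+\Delta+\alpha$ open. We answer this question and examine how far each of the three results can be improved.

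### 1.1 Our Contribution and Methods

Table 1 lists our results for the parameter $\alpha$.

| Input graphs | Complexity in $\alpha$ |
|---|---|
| Disjoint unions of cycles ($\mathrm{tw}=\Delta=2$) | W[1]-hard [Theorem 1] |
| Connected, $\mathrm{tw}=2$, $\Delta=3$ | W[1]-hard [Theorem 2] |
| Star forests ($\mathrm{fvs}=0$, treedepth 2) | W[1]-hard [Theorem 3] |
| tw and $\Delta$ at most a suitable constant | W[SAT]-hard [Theorem 4] |
| Vertex integrity as a second parameter | FPT [Theorem 5] |

*Table 1: The complexity of Fair-NET with few distinct rankings.*

First, suppose that FPT ≠ W[1]. Then, in result (i), fvs cannot be replaced by tw, and $\Delta$ cannot be dropped. In result (ii), vc can be replaced by vertex integrity, but not by treedepth. Theorem 6 turns these facts into two complete dichotomies. In particular, a class defined by finitely many forbidden subgraphs is tractable exactly when it has bounded vertex integrity.

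Second, we consider result (iii). For degree at least 3, its algorithm observes that $n=O(\mathrm{fvs})$ and tries all $n!$ assignments. Theorem 7 shows that $n$ contestants on a regular graph can simulate $\Omega(n\log n)$ clauses of 3-SAT. Each ranking stores logarithmically many bits, but a neighborhood sum adds all of them, wanted or not. We arrange the bits along a hypercube so that the unwanted ones never meet those being tested.

### 1.2 Related Work

Fair labelings by general multisets were studied by O'Neal and Slater [16]. Wessel and Spieksma [17] consider the variant in which the organizer also chooses the graph. To our knowledge, [9] contains the best previous parameterized results on Fair-NET.

Theorems 1–3 pass through a variant of Unary Bin Packing. Jansen et al. [11] proved that problem W[1]-hard in the number of bins, and Bringmann et al. [4] gave a tight reduction to it from 3-SAT. We need every item to occur twice, and we reduce from $q$-Clique using only $2q+1$ bins. Checking consistency by convexity is a known device [1, 2, 11]. The gadget of Theorem 3 adapts a construction of Koutecký and Zink [12], with star sizes in place of machine speeds. Theorem 5 uses the usual integer programming approach to vertex integrity [8].

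In Theorem 7, grouping variables into few types and guessing multiplicities follows Cygan et al. [5]. Testing many constraints with few sums is in the spirit of Bonamy et al. [3]. The hypercube arrangement is related to decompositions into large induced matchings [7].

## 2 Preliminaries

**Sets and Graphs.** We write $[t]=\{1,\dots,t\}$, and $\sum S$ for the sum of a multiset $S$. Graphs are simple, and $n=|V(G)|$. A *linear forest* is a disjoint union of paths, and a *star forest* is a disjoint union of stars. A single vertex counts as both a path and a star. The *vertex integrity* $\mathrm{vi}(G)$ is the minimum, over $X\subseteq V(G)$, of $|X|$ plus the order of a largest component of $G-X$.

**Fair Labelings.** Let $S$ be a multiset of $n$ positive integers, called *labels*. A bijection $f:V(G)\to S$ is *fair* if $\sum_{u\in N(v)}f(u)$ has the same value $k$ for all $v$. We call $k$ the *fairness constant*, and we call $G$ *$S$-fair* if such an $f$ exists.

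**Observation 1.** *The fairness constant of an $r$-regular $S$-fair graph is $r\sum S/n$.*

**Observation 2.** *Let $\lambda_i>0$. If $\sum\lambda_i=M$, $\sum\lambda_ia_i=Mx$ and $\sum\lambda_ia_i^2=Mx^2$, then every $a_i$ equals $x$.*

The first observation follows by double counting, and the second from $\sum\lambda_i(a_i-x)^2=0$.

**Integer Linear Programming.** Feasibility of an integer linear program is FPT in the number of variables [13].

**Parameterized Complexity.** Clique is W[1]-complete parameterized by the solution size $q$. Weighted Formula Satisfiability asks whether a Boolean formula has a satisfying assignment with exactly $q$ true variables. It is complete for W[SAT], a class that contains W[$t$] for every $t$. See [6].

## 3 Parameterized Hardness Results

We begin with the packing problem behind the first three theorems.

**Definition 1 (Double Packing).** Given positive integers $a_1,\dots,a_m$ and $t_1,\dots,t_b$ in unary, with $\sum t_j=2\sum a_i$, can two copies of each item $a_i$ be distributed among $b$ bins so that bin $j$ has sum exactly $t_j$? The two copies may go to different bins.

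**Lemma 1.** *An instance $(H,q)$ of Clique with $\nu$ vertices can be transformed, in time $2^{O(q^2\log q)}\nu^{O(1)}$, into an equivalent instance of Double Packing with $2q+1$ bins.*

*Proof.* Assume that $V(H)=[\nu]$, that $q\ge2$, and that $H$ has an edge. For $i,j\in[q]$, let $E_{ij}$ consist of all pairs $(u,u)$ if $i=j$, and of all ordered pairs of adjacent vertices otherwise. Then $H$ has a $q$-clique if and only if there are $u_1,\dots,u_q,v_1,\dots,v_q$ with $(u_i,v_j)\in E_{ij}$ for all $i,j$.

Put $Z=q\nu^2$ and $c_{ij}=(q+1)^{(i-1)q+j-1}$. We first describe the items as vectors.

- For $(u,v)\in E_{ij}$, there is an *edge item* $(1,j,j^2,c_{ij},u,u^2,v,v^2,0,0)$. It belongs to cell $(i,j)$ and to column $j$.
- For $u\in[\nu]$ and $0\le g,g'\le Z$, there are $q$ *row selectors* $(0,0,0,0,Z-qu,Z-qu^2,g,g',1,0)$.
- For $v\in[\nu]$ and $0\le g,g'\le Z$, there are $q$ *column selectors* $(0,0,0,0,g,g',qv,qv^2,0,1)$.

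Let $T_j$ be the sum of both copies of all edge items of column $j$. *Row bin* $i$ has target
$$\Big(q,\ \sum_j j,\ \sum_j j^2,\ \sum_j c_{ij},\ Z,Z,Z,Z,1,0\Big),$$
and *column bin* $j$ has target
$$T_j+\Big(-q,\,-qj,\,-qj^2,\,-\sum_i c_{ij},\,0,0,0,0,0,1\Big).$$
These vectors are nonnegative, since no $E_{ij}$ is empty.

Read all vectors as integers in a base exceeding every coordinate of the sum of all item copies and targets, with the last coordinate most significant. No carries occur. One further bin has the remaining total as its target, which is positive because of the last coordinate. As there are ten coordinates, the size bound follows.

Assume first that suitable $u_i,v_j$ exist. Give row bin $i$ one copy of the item $(u_i,v_j)$ of each cell $(i,j)$. Give column bin $j$ all remaining edge copies of column $j$. Complete row bin $i$ with the selector having $u=u_i$, $g=Z-\sum v_j$ and $g'=Z-\sum v_j^2$. Complete column bin $j$ with the selector having $v=v_j$, $g=\sum u_i$ and $g'=\sum u_i^2$. Everything else goes to the last bin.

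Conversely, consider a packing. Each row or column bin contains exactly one selector, and it is of the matching sort. By coordinates 1 and 4, row bin $i$ has exactly $q$ edge items, one item $(u_{ij},v_{ij})$ from each cell $(i,j)$. By coordinates 5–6 and Observation 2, $u_{ij}$ does not depend on $j$.

By coordinates 1–3 and Observation 2, the edge items in column bin $j$ are all but $q$ of the edge copies of column $j$. The missing ones must be those in the row bins. Coordinates 7–8 now give $\sum_i v_{ij}=qv$ and $\sum_i v_{ij}^2=qv^2$ for some $v$. So $v_{ij}$ does not depend on $i$, and $H$ has a $q$-clique. ∎

**Theorem 1.** *Fair-NET is W[1]-hard parameterized by $\alpha$ on disjoint unions of cycles. This holds even if the distinct labels are $1,\dots,\alpha$ and all cycles are longer than any prescribed constant.*

*Proof.* Take an instance of Double Packing. Multiplying all its numbers by a constant makes the items as large as required. Let $G$ be the disjoint union of the cycles $C_{4a_i}$, and put $k=2b+1$. For $j\in[b]$, let $S$ contain $t_j$ copies of $j$ and $t_j$ copies of $k-j$. Then $|S|=n$, and by Observation 1 the fairness constant can only be $k$.

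A labeling of a cycle $v_1,\dots,v_{4a}$ has all neighborhood sums $k$ exactly when $f(v_{h+2})=k-f(v_h)$ for all $h$. Hence the odd positions alternate between $j$ and $k-j$ for some $j\in[b]$, using $a$ copies of each. The even positions independently do the same for some $j'$. These choices correspond to placing the two copies of $a$ in bins $j$ and $j'$. The labels used form $S$ exactly when all targets are met. ∎

For the next two theorems, we balance the instance as in [12]. List all $c=2m$ copies as separate items, and add $(b-1)c$ items of size 0. Then add 2 to every item and $2c$ to every target. After renaming, we have $M=bc$ items $a_i\ge2$ and targets $t_j>2c$, with $A=\sum a_i=\sum t_j$. The original instance has a packing if and only if the new one has a *balanced packing*, which meets all targets with exactly $c$ items per bin.

**Theorem 2.** *Fair-NET is W[1]-hard parameterized by $\alpha$ on connected graphs with $\mathrm{tw}=2$ and $\Delta=3$.*

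*Proof.* Start from the odd cycle $x_1y_1\cdots x_My_Mz$. Join $x_i$ and $y_i$ by an additional path with $2a_i-1$ edges, called an *ear*. The resulting graph $F$ is outerplanar, with $2A+1$ vertices and $2A+M+1$ edges. Obtain $G$ by subdividing every edge of $F$ once. We regard the labels of the subdividing vertices as labels of edges of $F$.

Put $K=2b+1$. Let $S$ contain $2A+M+2$ copies of $K$. For each $j\in[b]$, add $t_j$ copies of $j$, $t_j-c$ copies of $2K-j$, and $c$ copies of $K-j$. Then $|S|=n$ and $\sum S=2K(2A+1)$.

Assume first that $f$ is fair with constant $k$. The labels of adjacent vertices of $F$ sum to $k$. As $F$ is connected and has an odd cycle, they all equal $k/2$. The edge labels at each vertex of $F$ also sum to $k$. Hence $\sum S=k(2A+1)$, and $k=2K$.

The edges of ear $i$ have labels $\ell_i,k-\ell_i,\dots,\ell_i$. Comparing the sums at $x_i$ and $y_i$ shows that all edges of the original cycle, except the edges $x_iy_i$, have the same label. By the sum at $z$, this label is $K$. Thus $x_iy_i$ has label $K-\ell_i>0$. Since $2K-\ell_i>K$ is also a label, $\ell_i\in[b]$. Put item $i$ in bin $\ell_i$. The multiplicities of $j$ and $K-j$ show that this is a balanced packing.

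Conversely, given a balanced packing, let $\ell_i$ be the bin of item $i$. The labeling just described is fair and uses exactly $S$. ∎

**Theorem 3.** *Fair-NET is W[1]-hard parameterized by $\alpha$ on star forests, even with labels bounded by a polynomial in $n$.*

*Proof.* For each item $a_i$ of the balanced instance, create a star with $2A-a_i+1$ leaves. Put
$$B=4Ab^2+1,\qquad u_j=1+jB+j^2B^2,\qquad k=4Au_b+1,\qquad \beta_j=k-2Au_j.$$
Let $S$ contain $M$ copies of $k$. For each $j\in[b]$, add $c$ copies of $\beta_j$, $t_j$ copies of $2u_j$, and $2Ac-2t_j$ copies of $u_j$. Then $|S|=n$ and $\sum S=2kM$.

Assume first that there is a balanced packing. If item $i$ lies in bin $j$, label the center of its star by $k$. Label its leaves by one $\beta_j$, $a_i$ copies of $2u_j$, and $2A-2a_i$ copies of $u_j$. This is a fair labeling by $S$.

Conversely, in a fair labeling the labels of each star sum to twice the fairness constant. So the constant is $k$, and the centers use all copies of $k$. Since $\beta_j>k/2$, every star has at most one $\beta$-label, and therefore exactly one.

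Suppose that star $i$ has $\beta_j$. Its other $2A-a_i$ leaves have labels $\lambda u_{j'}$ with $\lambda\in\{1,2\}$, and they sum to $2Au_j$. There are no carries in base $B$. By Observation 2, all indices $j'$ equal $j$. The coefficients $\lambda$ sum to $2A$, so exactly $a_i$ of them are 2. Placing item $i$ in bin $j$ therefore gives a balanced packing. ∎

In Theorems 1–3 we have $\alpha\le6q+4$. Hence an algorithm with running time $F(\alpha)n^{o(\alpha)}$ on any of these families would solve Clique in time $F'(q)\nu^{o(q)}$. For cycles and stars, time $n^{O(\alpha)}$ suffices: process the components in order, recording which submultisets of $S$ can have been used.

With larger constants, Fair-NET can evaluate arbitrary formulas. The next lemma lets us work with equations in place of graphs. Call a homogeneous linear system *thin* if:

- each equation has at most five terms of the form $\pm v$, with repetitions allowed;
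- each variable occurs in $O(1)$ equations;
- the graph joining variables that share an equation has treewidth $O(1)$.

**Lemma 2.** *Suppose that we are given a thin system and, in unary, nonnegative integers $m_1,\dots,m_\Lambda$ whose sum is at least the number of variables. In polynomial time, we can construct $(G,S)$ with $\mathrm{tw},\Delta=O(1)$ and $\alpha\le2\Lambda+1$ such that the following are equivalent:*

1. *$G$ is $S$-fair.*
2. *The system has a solution in $\{\pm1,\dots,\pm\Lambda\}$ in which, for each $\lambda$, at most $m_\lambda$ variables have absolute value $\lambda$.*

*Proof.* Add unconstrained variables until there are $\sum m_\lambda$ variables. This turns "at most" into "exactly". Double each equation and pad it to ten terms with pairs $v-v$, where $v$ already occurs in it. Also include the negative of each equation, and the equation $5v-5v=0$ for every variable $v$.

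Represent $v$ by a *block* consisting of two sets $P_v,M_v$ of ten vertices each. Suppose that an equation has $p_v$ terms $+v$ and $p'_v$ terms $-v$. For every way of choosing $p_v$ vertices of $P_v$ and $p'_v$ vertices of $M_v$, for all its variables $v$, add a *check vertex* adjacent to the ten chosen vertices.

By symmetry, all vertices of one block have the same degree, which is at most a constant $D\ge12$. We can raise this degree by one by adding two check vertices with complementary neighborhoods in the block, each containing five vertices of $P_v$ and five of $M_v$. Do so until all block vertices have degree $D$.

The treewidth is bounded. Indeed, replace each variable by its block in a tree decomposition of the system, and attach a leaf bag for each check vertex.

Put $k=10D\Lambda$. Let $S$ contain one copy of $k/D$ per check vertex, and $10m_\lambda$ copies of each of $k/10+\lambda$ and $k/10-\lambda$. The label $k/D$ is strictly smaller than the others.

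Assume first that $f$ is fair with constant $k'$. Let $X$ and $Y$ be the sets of block and check vertices. Double counting gives $\sum S=k'(|X|/10+|Y|/D)$, so $k'=k$. Each block vertex has $D$ neighbors, which must therefore all have the minimum label $k/D$. So the blocks receive the labels $k/10\pm\lambda$.

The checks of $5v-5v=0$ force $f$ to be constant on $P_v$ and on $M_v$, with opposite offsets from $k/10$. Give $v$ the offset of $P_v$. The other checks enforce the equations, and $S$ enforces the counts.

Conversely, given a solution, label $P_v$ by $k/10+v$, $M_v$ by $k/10-v$, and the check vertices by $k/D$. ∎

**Theorem 4.** *There is a constant $C$ such that Fair-NET is W[SAT]-hard parameterized by $\alpha$ on graphs with $\mathrm{tw},\Delta\le C$.*

*Proof.* Consider an instance of Weighted Formula Satisfiability with variable set $[\nu]$ and $2\le q\le\nu$. Push the negations to the leaves, and let $x_1,\dots,x_q\in[\nu]$ name the true variables. Replace the literal $a$ by $\bigvee_i[x_i=a]$, and the literal $\neg a$ by $\bigwedge_i\bigvee_{a'\ne a}[x_i=a']$. Conjoin $\bigvee_{a\ne a'}([x_i=a]\wedge[x_j=a'])$ for all $i<j$. We obtain a monotone formula $\Phi$ of polynomial size in the atoms $[x_i=a]$, which we write with fan-in two. The instance is positive exactly when some $x\in[\nu]^q$ satisfies $\Phi$.

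**Bits.** Give every node $\omega$ of $\Phi$ a bit $b_\omega$, and require the bit of the root to be 1. For a node $\omega$ with children $l,r$, require $\omega\Rightarrow l\vee r$ if it is an OR node. Require $\omega\Rightarrow l\vee l$ and $\omega\Rightarrow r\vee r$ if it is an AND node.

Add selector bits $\sigma_{i,a,M}$, where $i\in[q]$, $a\in[\nu]$, and $M$ ranges from 0 to the number of leaves. For every $i$, impose
$$\sum_{a,M}\sigma_{i,a,M}=1,\qquad \sum_a\ \sum_{\text{leaves }\omega\text{ marked }[x_i=a]}a^e\,b_\omega=\sum_{a,M}Ma^e\sigma_{i,a,M}\quad(e=0,1,2).$$
If these conditions hold, let $x_i$ be the selected value of $a$. By Observation 2, every leaf with bit 1 is true under $x$, so $x$ satisfies $\Phi$. Conversely, evaluating $\Phi$ at a satisfying $x$ gives bits that can be completed to meet all conditions.

Using the negations $1-\sigma$, rewrite these $Q=4q$ equations as follows: for $h\in[Q]$, exactly $t_h$ members of a list of $w_h$ literals are true. The lists have polynomial length and may contain repetitions, and $0\le t_h\le w_h$. Each bit occurs in at most four lists.

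**The system.** Attach the selector bits to the root as a path, so that all bits form a tree of bounded degree. Put $\Lambda=3Q+7$. For each bit $\omega$, introduce variables $g_\omega,z_\omega,c_{\omega,1},\dots,c_{\omega,Q+2}$ and the following equations.

- Require $g_\omega=g_{\omega'}$ along each tree edge, and $z_\omega=g_\omega$ at the root.
- Require $c_{\omega,1}=3g_\omega$, $c_{\omega,2}=2c_{\omega,1}$, and $c_{\omega,h+1}=2c_{\omega,h}-c_{\omega,h-1}$ for $2\le h\le Q+1$.
- Add two *test variables* equal to $c_{\omega,Q+2}\pm z_\omega$.
- For each implication $\omega\Rightarrow l\vee r$, add a test variable equal to $c_{\omega,Q+2}+z_\omega-z_l-z_r$.
- If $\omega$ occurs $s\ge1$ times in list $h$, add *counting variables* $y_1,\dots,y_s$ with $y_1=c_{\omega,h}\pm z_\omega$ and $y_{j+1}=y_j$. The sign is that of the literal.

The system is thin. For a tree decomposition, take for each $\omega$ a bag with $c_{\omega,Q+2}$ and the $g$- and $z$-variables of $\omega$ and its children. Attach to it a path of bags containing $g_\omega,z_\omega,c_{\omega,Q+2}$ and three consecutive $c$-variables. The test variables and the paths of counting variables hang from these bags.

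Set $m_{3h+1}=t_h$ and $m_{3h-1}=w_h-t_h$ for $h\in[Q]$. Set every other $m_\lambda$ to the number of variables.

Assume first that there is a solution as in Lemma 2. All $g_\omega$ equal some $g\ne0$, and $c_{\omega,h}=3hg$. The bound $\Lambda$ forces $g=\pm1$, and we may negate the solution to get $g=1$. The first two tests force $z_\omega=\pm1$. Read $+1$ as true. An implication test exceeds $\Lambda$ exactly when the implication fails. The $w_h$ counting variables of list $h$ have value $3h+1$ for true literals and $3h-1$ for false ones. Hence exactly $t_h$ literals are true.

Conversely, valid bits define a solution with $g=1$. All its non-counting variables have absolute value 1, a multiple of 3, or at least $3Q+3$. Thus all bounds $m_\lambda$ are respected.

Lemma 2 completes the reduction, with $\alpha\le24q+15$. ∎

## 4 An FPT Algorithm and Two Dichotomies

We now give the algorithm that complements Theorems 1 and 3.

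**Theorem 5.** *Fair-NET is FPT parameterized by $\mathrm{vi}+\alpha$.*

*Proof.* **Algorithm:** For $p=\mathrm{vi}(G)$, find $X$ with $|X|\le p$ such that all components of $G-X$ have at most $p$ vertices. This is done by branching on connected sets of $p+1$ vertices. If $X=V(G)$, use brute force. Otherwise, some vertex has degree at most $2p$, which leaves at most $\alpha^{2p}$ candidates for $k$. Guess $k$ and the labels on $X$.

Order the vertices of each component. Its *type* records its internal edges and its edges to $X$. For each type $\theta$, consider every labeling $g$ by values from $S$ that gives all vertices of the component neighborhood sum $k$. Introduce a nonnegative integer variable $n_{\theta,g}$ for the number of components of type $\theta$ labeled by $g$.

Require the correct number of components of each type, the correct multiplicity of each label, and neighborhood sum $k$ at each vertex of $X$. All these conditions are linear. Accept if the program is feasible for some guess.

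**Correctness:** Components of one type are interchangeable, so a feasible solution yields a fair labeling. Conversely, a fair labeling yields a feasible solution for the corresponding guess. The numbers of guesses and variables depend only on $p$ and $\alpha$, so [13] applies. ∎

**Theorem 6.** *Consider Fair-NET parameterized by $\alpha$.*

1. *Let $t\ge1$ and $d\ge2$ be integers or $\infty$. On graphs with $\mathrm{tw}\le t$ and $\Delta\le d$, the problem is FPT if $t=1$ and $d<\infty$. Otherwise it is W[1]-hard.*
2. *Let $\mathcal H$ be a finite set of graphs. On graphs with no subgraph in $\mathcal H$, the problem is FPT if $\mathcal H$ contains a linear forest and a star forest (possibly the same graph). Otherwise it is W[1]-hard.*

*Proof.* (1) The hard cases follow from Theorems 1 and 3. For the remaining case, we recall an argument from [9]. In a fair labeling, the neighbor of a leaf has label $k$, so all of its neighbors are leaves. A fair forest of maximum degree $d$ is thus a star forest with $\mathrm{vi}\le d+1$, and Theorem 5 applies.

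(2) If $\mathcal H$ contains no star forest, then all star forests belong to the class, and Theorem 3 applies. If it contains no linear forest, then all disjoint unions of sufficiently long cycles belong to the class, and Theorem 1 applies.

Otherwise, for some constant $s\ge2$, the graphs in the class contain neither an $s$-vertex path nor $s$ disjoint copies of $K_{1,s}$. Delete a maximal collection of disjoint copies of $K_{1,s}$. This removes at most $s(s+1)$ vertices. Every remaining component has maximum degree and diameter less than $s$, and hence at most $s^s$ vertices. So the vertex integrity is bounded, and Theorem 5 applies. ∎

## 5 Hardness with Few Contestants

For regular graphs, we pass through the following problem.

**Definition 2 (Arrangement).** We are given a nonempty set $U$ of variables, a multiset $W$ of $|U|$ positive integers, and a nonempty list of *rows* $R\subseteq U$ with integer targets $b_R$. Is there a bijection from $U$ to $W$ under which every row sums to its target?

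**Lemma 3.** *Given a 3-CNF formula with $m$ clauses, we can list in time $2^{O(\sqrt m)}$ instances of Arrangement, at least one of which is positive exactly when the formula is satisfiable. Each has $O(m/\log m)$ variables and rows, and its numbers are at most $m^{O(\log\log m)}$.*

*Proof.* We may assume that $m$ is large and that every clause has three literals, with repetitions allowed.

**Equations.** Add two fresh variables to every clause, and require exactly three of its five literals to be true. This preserves satisfiability. For each occurrence $o$ of a variable, take bits $p_o,\bar p_o$ and three classes of equations.

1. Require $p_o+\bar p_o=1$.
2. Require $\bar p_o+p_{o'}=1$, where $o'$ is the cyclically next occurrence of the same variable.
3. For each clause, require the five bits representing its literals to sum to 3, and its other five bits to sum to 2.

This equivalent system has $N=10m$ bits. Each bit lies in exactly one equation of each class, and each equation has at most five bits.

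**Signatures.** Put $w=\lfloor\varepsilon\log_2m\rfloor$ for a sufficiently small constant $\varepsilon>0$, and put $L=\lceil\log_2w\rceil$. A *signature* is a triple $(x,j,t)$ with $x\in\{0,1\}^{\mathbb Z_w}$, $j\in\mathbb Z_w$ and $0\le t<L$. There are $K=2^wwL$ signatures, and we may assume that $N\ge75K^{13}$.

We assign signatures to equations one class at a time. The *profile* of an equation lists, for each of its bits, the signatures of that bit's equations in earlier classes. There are at most $P=5K^{10}$ profiles. Among the equations of each profile, distribute the $K$ signatures as evenly as possible.

In each class, a signature is used at most $N/K+P\le2N/K$ times. If $N'$ bits share their earlier signatures, then at most $N'/K+5P$ of them receive any given next signature. So every triple of signatures belongs to at most $N/K^3+15P\le2N/K^3$ bits.

**Words.** Suppose that a bit has signatures $(x^s,j^s,t^s)$ for $s=1,2,3$. Its *kind* consists of the $x^s$, the $t^s$, and the differences $\delta^s=j^s-j^1$. There are $K^3/w$ kinds.

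For each kind, create $\lfloor2N/K^3\rfloor$ variables called *words*, each with slots indexed by $\mathbb Z_w$. Place every bit in slot $j^1$ of a word of its kind, with at most one bit per slot. This is possible because the kind and the slot determine all three signatures. There are at most $2N/w$ words.

The values of words are vectors with coordinates in $[3]\times\mathbb Z_w\times\{0,1\}$. Write $\mathbf e(s,j,\eta)$ for the unit vectors. The *list* of allowed values of a word consists of the vectors
$$\sum_{i\in\mathbb Z_w}z_i\sum_{s=1}^3 6^{t^s}\,\mathbf e\big(s,\ i+\delta^s,\ x^s_{i+\delta^s}\big),\qquad z\in\{0,1\}^{\mathbb Z_w}.$$
Choosing a value amounts to choosing the bit $z_i$ in each slot $i$.

**Rows.** For each class $s$ and each $y\in\{0,1\}^{\mathbb Z_w}$, create $\lfloor2N/K\rfloor$ *bundles* marked $(s,y)$. Place each class-$s$ equation with signature $(x,j,t)$ in a bundle marked $(s,y)$, where $y$ is $x$ with coordinate $j$ flipped. Use different bundles for equations with equal signatures. There are at most $6N/(wL)$ bundles, and each has at most one equation $E_{j,t}$ for each pair $(j,t)$.

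Fix a bundle marked $(s,y)$, and consider the words containing the bits of its equations. Different bits give different words. Indeed, the kind of a word determines $x^s$ and $t^s$, hence $(j,t)$, and hence the slot. Let $\Sigma$ be the sum of these words.

Call the coordinates $(s,j,1-y_j)$ *clean*. A word coming from $E_{j',t}$ with $j'\ne j$ has $x^s_j=y_j$, so it vanishes at $(s,j,1-y_j)$. A word coming from $E_{j,t}$ contributes $6^t$ times its bit there. Therefore
$$\Sigma(s,j,1-y_j)=\sum_t6^t\cdot\big(\text{left side of }E_{j,t}\big).$$
Let $\gamma_j$ be the corresponding sum of right sides. Both sides of every equation lie between 0 and 5. So the equations of the bundle hold exactly when every clean coordinate equals its $\gamma_j$.

Choose $J=O(L)$ with $2^J>5wL\cdot6^L$. Then all coordinates of $\Sigma$, and all $\gamma_j$, are below $2^J$. For $0\le h<J$, give the bundle a *slack variable*. Its list consists of the vectors $2^h\zeta$, where $\zeta$ is any 0/1 vector whose $j$-th clean coordinate is the $h$-th binary digit of $2^J-1-\gamma_j$, for every $j$.

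The row of the bundle consists of its words and slack variables. Its target is $2^J-1$ in every coordinate. The slack variables can complete every coordinate that is not clean, so the target can be met exactly when the equations of the bundle hold.

Read all vectors as integers in base $2^{J+1}$, so that no row has carries. We now have a set $U$ of $O(N/w)$ variables, $O(N/w)$ rows, and numbers bounded by $2^{O(w\log w)}$.

**Removing the lists.** There are $T\le K^3+J3^{6w}$ distinct lists, each of size at most $2^{6w}$. For small $\varepsilon$, their total size is at most $m^{1/3}$. Let $U_\tau$ be the set of variables with the $\tau$-th list. Enumerate all choices of the multisets $W_\tau$ of values taken on the sets $U_\tau$. There are at most $(|U|+1)^{m^{1/3}}=2^{O(\sqrt m)}$ choices.

Let $B$ exceed $|U|$ times the largest value. For each choice, add the *tag* $\tau B$ to all members of $W_\tau$, and let $W$ be the union of the resulting multisets. Raise each target by the tags intended for the variables of its row. Finally, add each $U_\tau$ as a row with target $\sum W_\tau$.

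In any solution, the tags placed on $U_\tau$ have average $\tau B$. By induction on $\tau=1,2,\dots,T$, the set $U_\tau$ receives exactly $W_\tau$. Thus a solution respects the lists and satisfies the formula. Conversely, a satisfying assignment gives a solution for the choice that records its values. ∎

**Lemma 4.** *An instance of Arrangement with $p$ variables and $r$ rows can be transformed in polynomial time into an equivalent instance of Fair-NET on a regular graph with $O(p+r)$ vertices. The numbers grow by a factor of at most $(p+r)^{O(1)}$.*

*Proof.* **Distinct row sizes.** Add a set $D$ of $2(p+r)$ variables to $U$, and add equally many zeros to $W$. Pad the $i$-th row with members of $D$ to size $|D|-i$. Add the row $D$ with target 0, which forces the zeros onto $D$. Add also the full row $U$ with target $\sum W$. The instance is equivalent. Its row sizes are now distinct, at least 3, and greater than $|U|/2$.

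**A homogeneous system.** We use variables with values in $\mathbb Z^2$, and call the first coordinate the *marker*. There is an *ordinary* variable $x_u$ for each $u\in U$. There are *special* variables $z_R,z'_R,z''_R$ for each row $R$, and one more special variable $z_*$. The equations are
$$z_R+\sum_{u\in R}x_u=0,\quad z'_R+\sum_{u\in R}x_u=0,\quad z_R+z'_R+z''_R=0,\quad z_*+\sum_{u\in U}x_u=0.$$
They imply that the sum of all variables is zero.

Put $c_R=(|R|,b_R)$. The *ordinary tokens* are $(1,a)$ for $a\in W$. The *special tokens* are $-c_R,-c_R,2c_R$ for each row $R$, and one more copy of $-c_U$. Call a solution *admissible* if its values are the tokens, up to order and individual signs. A solution of Arrangement gives an admissible solution.

Conversely, consider an admissible solution. We have $z_R=z'_R=-z''_R/2$ and $z_*=z_U$, while no token has marker $\pm2$. So no special variable has marker $\pm1$. By counting, the ordinary variables receive the ordinary tokens, with markers $\epsilon_u=\pm1$.

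The marker of $z_R$ has absolute value $|\sum_{u\in R}\epsilon_u|\le|R|$. Summing absolute markers over all special variables shows that equality holds for every $R$. Taking $R=U$, all $\epsilon_u$ agree, and we may assume that they equal 1. Then $z_R$ has marker $-|R|$. The only signed token with this marker is $-c_R$, because row sizes are distinct and exceed $|U|/2$. Hence every row meets its target.

**The graph.** Number the variables $1,\dots,h$. There are $h-|U|\le h-2$ equations. Let $F_1,\dots,F_{h-1}\subseteq[h]$ be their supports, followed by at least one empty set. The graph $G$ consists of an independent set $X=\{i^+,i^-:i\in[h]\}$ and three disjoint cliques $Y_0,Y_1,Y_2$, joined to $X$ as follows.

- $Y_0$ has two vertices for each $F_j$. One is adjacent to $\{i^+:i\in F_j\}\cup\{i^-:i\notin F_j\}$, and the other to the rest of $X$.
- Each of $Y_1,Y_2$ has $h$ vertices, the $i$-th being adjacent to $X\setminus\{i^+,i^-\}$.

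This graph is $(3h-3)$-regular and has $n=6h-2$ vertices.

Let $g:V(G)\to\mathbb R$ have all neighborhood sums zero. Write $\xi$ and $\eta_\ell$ for its sums on $X$ and $Y_\ell$. Adding the neighborhood equations over each part gives
$$(h-1)\xi+(2h-3)\eta_0=0,\qquad \xi+\eta_1=\xi+\eta_2=0,\qquad h\eta_0+(2h-2)(\eta_1+\eta_2)=0.$$
Each $\eta_\ell$ is a negative multiple of $\xi$, so all four sums vanish. For $y\notin X$, the equation at $y$ now reads $g(y)=\sum_{x\in N(y)\cap X}g(x)$. Consequently,
$$\sum_{y\notin X}g(y)^2=\sum_{x\in X}g(x)\sum_{y\in N(x)}g(y)=0.$$
Thus $g$ vanishes outside $X$. The equations at $Y_1$ give $g(i^-)=-g(i^+)$. Those at $Y_0$ give $2\sum_{i\in F_j}g(i^+)=\sum_i g(i^+)$, and the empty set shows that the right side is zero. So the values $g(i^+)$ solve the homogeneous system. Conversely, every solution extends to such a function $g$, since its values sum to zero.

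**The labels.** Take all tokens, their negatives, and $4h-2$ copies of $(0,0)$. Let $B$ exceed $n$ times the largest absolute second coordinate. Encode $(\mu,a)$ as $C+\mu B+a$, where $C$ is just large enough to make all labels positive. By Observation 1, a labeling is fair exactly when the pairs have zero neighborhood sums in both coordinates. By the preceding paragraph, such a labeling exists exactly when there is an admissible solution. ∎

**Theorem 7.** *Given a 3-CNF formula with $m$ clauses, we can list in time $2^{O(\sqrt m)}$ instances of Fair-NET, at least one of which is positive exactly when the formula is satisfiable. Their graphs are regular with $O(m/\log m)$ vertices, and their labels are at most $m^{O(\log\log m)}$.*

*In particular, an algorithm for Fair-NET on regular graphs with running time $2^{o(\mathrm{fvs}\log\mathrm{fvs})}|I|^{O(1)}$ would solve 3-SAT in time $2^{o(m)}$. One with running time $2^{O(\mathrm{fvs})}|I|^{O(1)}$ would solve it in time $2^{O(m/\log m)}$. Here $|I|$ is the input length, and both statements also hold with $n$ in place of fvs.*

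*Proof.* Combine Lemmas 3 and 4, and use $\mathrm{fvs}\le n=O(m/\log m)$. ∎

Time $2^{o(m)}$ is what the Exponential Time Hypothesis excludes [10]. Recent work replaces that hypothesis by other assumptions [14, 15], and none of our theorems assumes it. Theorem 7 is an unconditional comparison with 3-SAT. We do not derive a superexponential lower bound from FPT ≠ W[1].

## 6 Conclusion and Future Research

We showed that Fair-NET is W[SAT]-hard parameterized by $\mathrm{tw}+\Delta+\alpha$. Assuming FPT ≠ W[1], we located the boundary of tractability in $\alpha$ for treewidth and degree bounds, and for finitely many forbidden subgraphs. We also showed that regular competitions with $n$ contestants can simulate $\Omega(n\log n)$ clauses. The following questions remain.

1. Does the W[SAT]-hardness of Theorem 4 hold for $\mathrm{tw}=2$ and $\Delta=3$? Does the problem belong to W[P] when treewidth and degree are bounded?
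2. On which minor-closed classes is Fair-NET FPT in $\alpha$?
3. Does Theorem 7 hold with polynomially bounded rankings, or with bounded degree?
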